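# The Price of Monotone Confidence: Optimal Boosting and Faithful Hyperbolic Embeddings of Monotonic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

To embed a decision tree (DT) in the Poincaré disk, Nock, Amid, Nielsen, Soen and Warmuth replace it by its monotonic decision tree (MDT), which answers with the most confident node on each path. We determine what this replacement costs.

We first characterize all joint laws that the outputs of a DT and its MDT can have. This gives a sharp trade-off between their risks for symmetric proper losses, regardless of depth: a tree of error $e$ has an MDT of error at most $\sqrt{2e}-e$.

No such guarantee survives in an ensemble converted after training. Five trees of depth two suffice to move the error from nearly 0 to nearly 1. Our main result is that boosting the MDTs themselves repairs this, at an asymptotic cost of exactly a factor two. With weak learning advantage $\gamma$, $(1+o(1))\gamma^{-2}\log(1/\varepsilon)$ MDTs suffice for error $\varepsilon$, and no booster can do with fewer.

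Finally, we draw any MDT with exact confidences, no crossing arcs, and additive distortion at most 8 above that of the best drawing with exact confidences.

## 1 Introduction

A picture of a model is useful to the extent that conclusions drawn from it hold for the model. Nock et al. [1] observed that the confidence of a DT node under the log-loss has the form of a distance to the origin of the Poincaré disk, and used this to draw boosted ensembles. Confidence can rise and fall along a path, so they draw only the nodes that are more confident than all their ancestors. These nodes form the MDT, which is a different classifier from the DT.

Their paper leaves three questions without a formal answer. How far can an MDT be from its DT, alone or in an ensemble? Can MDTs replace DTs in learning? Is there a provably good way to draw them?

**The first contribution** is a complete description of what can happen to a single tree (Theorem 1). It shows that the isolines of the picture keep a valid meaning, and it yields sharp risk bounds (Theorem 3). Greedy induction can come arbitrarily close to these bounds.

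**The second contribution** shows that the conversion tested in [1], which substitutes MDTs for DTs and keeps the leveraging coefficients, can reverse almost every prediction (Theorem 4).

**The main contribution** is the optimal rate of boosting with MDTs (Theorem 5). Suppose a weak learner returns DTs of weighted error at most $1/2-\gamma$. As $\gamma,\varepsilon\to0$, the worst-case number of trees needed for error $\varepsilon$ is as follows.

| The ensemble combines | Trees necessary and sufficient | Reference |
|---|---|---|
| the DTs | $(1/2+o(1))\,\gamma^{-2}\log(1/\varepsilon)$ | Freund [2] |
| their MDTs | $(1+o(1))\,\gamma^{-2}\log(1/\varepsilon)$ | Theorem 5 |
| only the classes predicted by their MDTs | $\Theta(\gamma^{-4}\log(1/\varepsilon))$ | Theorem 5 |

The optimal booster reads each vote from the position of a node in the disk, so the model drawn is the model learned.

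**The last contribution** is a drawing algorithm that is optimal on each tree up to an additive constant (Theorem 7).

The Appendix contains the proofs.

## 2 Related work

MDTs, and a heuristic for drawing them, were introduced in [1]. They are unrelated to trees constrained to be monotone in the features. Returning the most confident prediction seen so far is also a heuristic for early-exit networks [3, 4]. The inequalities of Sections 3 and 4 apply there whenever the successive predictions are posteriors given increasing information.

Such posteriors form a martingale, and our tools come from the study of martingale maxima. The possible joint laws of a martingale's maximum and final value were found by Rogers [5], following Blackwell and Dubins [6]. Both extrema are treated in [7, 8]. Theorem 1 is an analogue for the signed value of largest magnitude.

Lemma 2 strengthens Doob's maximal inequality, and the functions used to prove Theorem 3 are of Azéma–Yor type [9]. The factor two in Theorem 5 is related to the sharp inequality $\mathbb E\max_k|M_k|\le\sqrt2\,\|M_n\|_2$ of Dubins and Schwarz [10], and our lower bound starts from a discrete version of their extremal martingale. These classical inequalities bound the size of the maximum. An MDT also predicts with its *sign*, which later evidence may contradict.

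For boosting we use the normalizer analysis of AdaBoost [11, 12]. The lower bound adapts Freund's weak learner, whose answers are independent given the label [2].

Sarkar's embedding and its successors [13, 14, 15] obtain low distortion by rescaling the tree. Rescaling is unavailable here because the radii carry the confidences. Our lower bound on distortion is a one-dimensional relative of the volume bounds used for ultrametrics [16, 17].

## 3 The joint law of a tree and its monotonic part

Fix a distribution of examples $(X,Y)$ with $Y\in\{-1,1\}$, such as a weighted training sample. Let $H$ be a finite binary DT whose nodes have positive mass. The *value* of a node $\nu$ is $m_\nu=\mathbb E[Y\mid X\in\nu]$. Its real-valued prediction is $\psi(m_\nu)$, where
$$\psi(m)=\log\frac{1+m}{1-m}.$$
In the embedding of [1], the node's target Euclidean radius is $|m_\nu|$ and its target hyperbolic radius is $|\psi(m_\nu)|$.

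A node is a *record* if $|m_\nu|>|m_{\nu'}|$ for every strict ancestor $\nu'$. In particular the root is a record. The MDT $H'$ is the tree of records, and an observation *stops* at the last record on its path.

Let $M$ be the value of the leaf reached by $X$, and $S$ the value of the record at which it stops. Put
$$R=|S|,\qquad U=M\,\mathrm{sign}(S).$$
The leaf determines $S$, so $\mathbb E[Yf(S)]=\mathbb E[Mf(S)]$ for any $f$. Counting a zero prediction as half an error, the errors of $H$ and $H'$ are $(1-\mathbb E|M|)/2$ and $(1-\mathbb EU)/2$.

**Theorem 1.** *A finitely supported law on $[-1,1]^2$ is the law of $(M,S)$ for some tree and some distribution if and only if:*

- **(C1)** *$|M|\le|S|$ almost surely;*
- **(C2)** *almost surely, either $S=\mathbb EM$ or $|S|>|\mathbb EM|$;*
- **(C3)** *for every $t\in[-1,1]$,*
$$\mathbb E[(M-t)\mathbf 1\{S\ge t\}]\ \ge\ 0\ \ge\ \mathbb E[(M-t)\mathbf 1\{S\le t\}].$$

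(Proof in Appendix I.1.) By (C1), an MDT is never underconfident. Condition (C3) limits its overconfidence. For example, among the observations that stop at a positive node on or beyond the 90% isoline, at least 90% are positive. The converse says that these conditions contain everything that can be guaranteed about the pair.

The following consequence drives all our statistical upper bounds.

**Lemma 2.** *For $t>0$, $\mathbb E[(U-t)\mathbf 1\{R\ge t\}]\ge0$. Hence, for every continuous nondecreasing $g$,*
$$\mathbb E\int_0^R(U-t)\,\mathrm dg(t)\ \ge\ 0. \tag{1}$$
*The same holds for vector-valued $Y$ when records are defined by a nonnegative confidence $c(m)=\max_{v\in V}\langle v,m\rangle$, with $V$ compact. In that case $R=c(S)$ and $U=\langle v(S),M\rangle$, where $v(S)$ attains the maximum at $S$.*

Doob's inequality is the first statement with $|M|$ in place of the smaller $U$. In the binary case we allow $g(1)=+\infty$. This causes no ambiguity, since $R=1$ forces $U=1$.

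## 4 The price for a single tree

A symmetric proper loss is described by its Bayes risk $L$, an even concave function on $[-1,1]$. Predicting $s$ when the mean label is $m$ costs $L(s)+L'(s)(m-s)$, where the last term is read as 0 if $m=s$.

Call $L$ *admissible* if it is continuous, vanishes at $\pm1$, and has a continuous negative derivative on $(0,1)$. The log-loss, square loss, Matsushita loss and 0/1 loss are admissible. The two risks are
$$\mathcal R(H)=\mathbb E\,L(U),\qquad \mathcal R(H')=\mathbb E[L(R)+L'(R)(U-R)].$$

**Theorem 3.** *Let $L$ be admissible and $r\in(0,1)$. For every tree and distribution,*
$$\mathcal R(H')\ge L(r)\quad\Longrightarrow\quad \mathcal R(H)\ge J(r):=\frac{\sqrt r}{2}\int_r^1\frac{L(t)}{t^{3/2}}\,\mathrm dt .$$
*There are trees whose risks $(\mathcal R(H'),\mathcal R(H))$ are arbitrarily close to $(L(r),J(r))$. They can be taken to be outputs of greedy top-down induction on Boolean features, with any admissible splitting criterion.*

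(Proof in Appendix I.2.) For the 0/1 loss, $L(r)=(1-r)/2$ and $J(r)=(1-\sqrt r)^2/2$. The errors $e$ of $H$ and $e'$ of $H'$ therefore satisfy the sharp bound
$$e'\le\sqrt{2e}-e. \tag{2}$$
Thus a tree with 1% error can have an MDT with 13% error. Depth plays no role in the bound.

A similar bound holds for any number of classes, when confidence is the largest class probability. Let $A$ and $A'$ be the accuracies of $H$ and $H'$. Here $U\ge0$ and $\mathbb EU=A'$, so Lemma 2 gives $\Pr[R\ge t]\le A'/t$. Hence $A\le\mathbb ER\le A'(1-\log A')$, which implies $e'\le\sqrt{2e}$.

## 5 The price in a boosted ensemble

**Converting after training.** LogisticBoost [1] builds $F=\sum_j\alpha_j\psi(M_j)$. In round $j$, examples have weights proportional to $1/(1+e^{YF})$ for the current $F$, and node values are computed under these weights. The coefficient is
$$\alpha_j=\frac1{\psi_j^*}\,\psi\!\left(\frac{\mathbb E_j[Y\psi(M_j)]}{\psi_j^*}\right),\qquad \psi_j^*=\max|\psi(M_j)|,$$
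where $\mathbb E_j$ is the weighted expectation. The embedded model is $F'=\sum_j\alpha_j\psi(S_j)$.

**Theorem 4.** *For every $\varepsilon>0$, there are a finitely supported distribution and a five-round run of LogisticBoost, with trees of depth at most two, such that:*

1. *every tree and every MDT has weighted error below $\varepsilon$ in its round;*
2. *$F$ has error below $\varepsilon$;*
3. *$F'$ has error above $1-\varepsilon$.*

(Proof in Appendix I.3.) Boosting gives little weight to examples that $F$ already classifies well. The conversion can therefore err on all of them, round after round, at almost no weighted cost.

**Boosting the MDTs.** The remedy is to compute the weights from the model that will be drawn.

> **Algorithm MonoBoost.** Start from $F=0$. For $j=1,\dots,T$:
> 1. Weight the examples proportionally to $e^{-YF}$.
> 2. Obtain a DT, of weighted error $1/2-\gamma_j$, and form its MDT.
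> 3. Update $F\leftarrow F+\mathrm{sign}(S_j)\,(|S_j|-\gamma_j)_+$.

In the disk, each node votes with its Euclidean distance beyond the circle of radius $\gamma_j$.

To state optimality, let $\mathcal D$ be any atomless distribution with balanced labels determined by $X$. In each of $T$ rounds, an *MDT booster* submits a distribution with a density with respect to $\mathcal D$. A *$\gamma$-weak learner* returns a DT of error at most $1/2-\gamma$ under that distribution, which also defines its MDT. The booster finally outputs an arbitrary function of the $T$ nodes at which an observation stops.

**Theorem 5.**

1. *On any distribution, MonoBoost has error at most $\prod_j(1-\gamma_j^2)$. With a $\gamma$-weak learner, this is at most $e^{-\gamma^2T}$.*
2. *There are absolute constants $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$, some $\gamma$-weak learner forces every MDT booster to have error at least*
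$$\tfrac12\exp\!\left(-(1+C\gamma)\gamma^2T-C\gamma\sqrt T\right).$$
3. *If the output may use only $\mathrm{sign}(S_1),\dots,\mathrm{sign}(S_T)$, error $e^{-\gamma^4T/2}$ is achievable. For $\gamma\le\gamma_0$, some $\gamma$-weak learner forces error at least $\frac14e^{-C\gamma^4T}$.*

(Proof in Appendix I.4.) The optimal rate for DTs is $e^{-(2+o(1))\gamma^2T}$ [2], so monotonicity halves the exponent. No refitting of node values or nonlinear aggregation can recover the other half. Part 3 shows that the confidences are essential.

**Keeping the hyperbolic votes.** Trees are often much better than the weak learning assumption requires. The next result compares an MDT with the progress its own DT would have made, and it retains the votes $\psi(S)$ of [1].

**Theorem 6.** *For every tree and distribution,*
$$1-\mathbb E\,e^{-Y\psi(S)/4}\ \ge\ \tfrac14\left(1-\mathbb E\,e^{-Y\psi(M)/2}\right). \tag{3}$$
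*For a regression tree with square-integrable vector targets and Euclidean confidence,*
$$\mathbb E\|Y\|^2-\mathbb E\|Y-S/2\|^2\ \ge\ \tfrac14\left(\mathbb E\|Y\|^2-\mathbb E\|Y-M\|^2\right). \tag{4}$$
*Neither factor $1/4$ on the right can be improved, even by optimizing the MDT's coefficient.*

(Proof in Appendix I.5.) The parenthesized terms measure one round of confidence-rated AdaBoost [12] and of gradient boosting [18]. In both, an MDT taken with half the step keeps a quarter of the progress.

These bounds also apply to the logistic loss $\ell$. Indeed, $\ell(z+s)-\ell(z)\le(e^{-s}-1)/(1+e^z)$ [19]. Under logistic weights, adding $\psi(S)/4$ therefore lowers the loss by at least the mean weight times the left side of (3).

## 6 A provably good embedding in the Poincaré disk

Give each node of an MDT the *height* $h_\nu=|\psi(m_\nu)|$. Pure leaves may be given any finite height above that of their parent. With $\nu\wedge\nu'$ denoting the last common ancestor, the tree distance is
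$$d_{H'}(\nu,\nu')=h_\nu+h_{\nu'}-2h_{\nu\wedge\nu'}.$$

A drawing $(z_\nu)$ is *exact* if each $z_\nu$ is at hyperbolic distance $h_\nu$ from the origin, so that the embedding error measured in [1] is zero. Exactness leaves the angles free, and we choose them to control the *distortion*
$$\max_{\nu,\nu'}\left|d(z_\nu,z_{\nu'})-d_{H'}(\nu,\nu')\right|.$$

For $a\ge0$, call a child of $\mu$ *$a$-long* if its subtree contains a node of height greater than $h_\mu+a$. Let $k_\mu(a)$ be the number of such children, and put
$$K_a(\nu)=\sum_{\mu\text{ in the subtree of }\nu}(k_\mu(a)-1)_+\,e^{-h_\mu-a}.$$
Let $a^*$ be the least $a\ge0$ such that $K_a(\nu)\le\min\{1,e^{a-h_\nu}\}$ for all $\nu$. This condition is monotone in $a$ and can be tested in linear time.

> **Algorithm Draw($a$).** Sort the children of each node by decreasing height, and visit the $n$ nodes in preorder. Place each node at its exact radius and at the current angle. Before each placement, increase the angle by $e^{-\max h}/(2n)$. Increase it by a further $e^{-h_\mu-a}$ if the node is an $a$-long child of $\mu$ other than the first.

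**Theorem 7.** *For $a\ge a^*$, Draw($a$) gives an exact drawing of distortion at most $2a+3$, whose geodesic arcs meet only at common endpoints. Every exact drawing, with or without crossings, has distortion at least $2a^*-5$.*

(Proof in Appendix I.6.)

## 7 Discussion and conclusion

The MDT of an accurate tree is accurate, and its isolines can be trusted. A converted ensemble has no comparable guarantee. Boosting the MDTs directly removes the gap between model and picture, and costs a factor two in the worst-case number of trees. Theorem 7 then draws the resulting model without approximating its confidences.

Two limits remain. First, the guarantees concern the distribution from which node values are computed, so they do not explain the occasional test-error gains of MDTs reported in [1]. Second, Theorem 4 and the lower bounds of Theorem 5 use adversarial weak learners. We do not know whether greedy induction on a fixed feature set can be equally bad for ensembles, as it can for single trees.

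## References

[1] R. Nock, E. Amid, F. Nielsen, A. Soen, M. K. Warmuth. Tempered calculus for ML: application to hyperbolic model embedding. arXiv:2402.04163, 2024. Subsumed by *Hyperbolic embeddings of supervised models*, NeurIPS 2024.

[2] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[3] Y. Kaya, S. Hong, T. Dumitras. Shallow-deep networks: understanding and mitigating network overthinking. ICML 2019.

[4] M. Jazbec, J. U. Allingham, D. Zhang, E. Nalisnick. Towards anytime classification in early-exit architectures by enforcing conditional monotonicity. NeurIPS 2023.

[5] L. C. G. Rogers. The joint law of the maximum and terminal value of a martingale. *Probab. Theory Related Fields*, 1993.

[6] D. Blackwell, L. E. Dubins. A converse to the dominated convergence theorem. *Illinois J. Math.*, 1963.

[7] M. Duembgen, L. C. G. Rogers. The joint law of the extrema, final value and signature of a stopped random walk. *Séminaire de Probabilités XLVII*, 2015.

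[8] A. M. G. Cox, J. Obłój. On joint distributions of the maximum, minimum and terminal value of a continuous uniformly integrable martingale. *Stochastic Process. Appl.*, 2015.

[9] J. Azéma, M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

[10] L. E. Dubins, G. Schwarz. A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 1988.

[11] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[12] R. E. Schapire, Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.

[13] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing 2011.

[14] F. Sala, C. De Sa, A. Gu, C. Ré. Representation tradeoffs for hyperbolic embeddings. ICML 2018.

[15] M. van Spengler, P. Mettes. Low-distortion and GPU-compatible tree embeddings in hyperbolic space. ICML 2025.

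[16] M. Bădoiu, J. Chuzhoy, P. Indyk, A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. SoCG 2006.

[17] M. de Berg, K. Onak, A. Sidiropoulos. Fat polygonal partitions with applications to visualization and embeddings. arXiv:1009.1866.

[18] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 2001.

[19] M. Collins, R. E. Schapire, Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 2002.

# Appendix

## I Proofs

A *weighted tree* has a mass and a value in $[-1,1]$ at each leaf. Internal nodes receive the total mass and mean value of their leaves. A binary weighted tree of mass 1 is a DT: take its leaves as the observations and their values as the mean labels. Its *mirror* is obtained by negating all values.

### I.1 Proof of Theorem 1 and Lemma 2

**Necessity.** Conditions (C1) and (C2) follow from the definition of records, since the root has value $\mathbb EM$.

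Let $M_k$ be the value at depth $k$ on the path of $X$, held constant after the leaf. This is a martingale. Let $S_k$ be the value of the last record up to depth $k$, and put $V_k=(M_k-t)\mathbf 1\{S_k\ge t\}$.

If the node at depth $k+1$ is a record, then $V_{k+1}=(M_{k+1}-t)_+$. Otherwise $S_{k+1}=S_k$. In both cases,
$$V_{k+1}\ge(M_{k+1}-t)\mathbf 1\{S_k\ge t\}.$$
The right side has expectation $\mathbb EV_k$. Since $V_0\ge0$, the first half of (C3) follows. Applying it to the mirror gives the second half.

**Lemma 2.** For $t>0$,
$$(U-t)\mathbf 1\{R\ge t\}=(M-t)\mathbf 1\{S\ge t\}-(M+t)\mathbf 1\{S\le-t\}.$$
Apply (C3), then integrate against $\mathrm dg$ to obtain (1).

For vectors, use $V_k=(\langle v(S_k),M_k\rangle-t)\mathbf 1\{c(S_k)\ge t\}$. At a new record,
$$V_{k+1}=(c(M_{k+1})-t)_+\ge(\langle v(S_k),M_{k+1}\rangle-t)\mathbf 1\{c(S_k)\ge t\},$$
so the same induction applies.

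**Sufficiency.** We first allow nodes of any degree. Process the values $s>|\mathbb EM|$ of $S$ in decreasing order, starting with an empty forest. Before processing $s$, we maintain two properties:

- All roots of the forest have values greater than $s$.
- Its pairs (leaf value, last record value) have exactly the masses prescribed on $\{S>s\}$.

Put
$$d=\mathbb E[(s-M)\mathbf 1\{S=s\}],\qquad e=\mathbb E[(M-s)\mathbf 1\{S>s\}].$$
By (C1) and (C3), $0\le d\le e$. Choose $\theta\in[0,1]$ with $\theta e=d$. Split the forest into two copies with masses scaled by $\theta$ and $1-\theta$, discarding a copy of mass zero.

Create a node whose children are the roots of the first copy, together with one leaf for each atom of $\{S=s\}$. Its value is $s$, because $\theta e=d$. The old roots remain records, and the new leaves are not records by (C1). Both properties are thus preserved.

Treat the values below $-|\mathbb EM|$ symmetrically. Attach both forests, and leaves for the atoms of $\{S=\mathbb EM\}$, to a common root. Its value is $\mathbb EM$, and by (C2) the resulting tree has the required law.

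It remains to make the tree binary. The distribution of the children of a node of value $s$ is a finite mixture of distributions of mean $s$, each supported on at most two children. Select the component by binary splits, then the child, using scaled copies of the subtrees. The inserted nodes have value $s$, so they are not records. ∎

### I.2 Proof of Theorem 3

**The inequality.** Since $L$ decreases on $[0,1]$, we have $J\le L$. Differentiation gives
$$2tJ'(t)=J(t)-L(t)\le0,\qquad 2tJ''(t)=-J'(t)-L'(t)\ge0.$$
Let $\kappa=J'(r)/L'(r)\ge0$. Define $W=J-\kappa L$ on $[r,1]$ and $W=W(r)$ on $[0,r]$. Since $W'(r)=0$, the derivative $W'$ is continuous and nondecreasing. Inequality (1) with $g=W'$ reads
$$\mathbb E[W(R)+W'(R)(U-R)]\ge W(r). \tag{5}$$

We claim that, pointwise,
$$L(U)-\kappa[L(R)+L'(R)(U-R)]\ \ge\ W(R)+W'(R)(U-R). \tag{6}$$

If $R\ge r$, then $|U|\le R$ and $J'\le0$ give
$$J(R)+J'(R)(U-R)\le J(R)-2RJ'(R)=L(R)\le L(U),$$
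which is (6).

If $R<r$, then $L(U)\ge L(r)$. By concavity,
$$L(R)+L'(R)(U-R)\le L(r)+|L'(r)|(r-R)+2R|L'(r)|\le L(r)-2rL'(r).$$
The left side of (6) is therefore at least $L(r)-\kappa L(r)+2rJ'(r)=W(r)$, as required.

Together, (5) and (6) give $\mathcal R(H)-J(r)\ge\kappa(\mathcal R(H')-L(r))$.

**Sharpness.** For $r=r_0<\dots<r_k<1$, form a *chain* in which node $i$ has value $r_i$. For $i<k$, its children are a leaf of value $-r_i$ and node $i+1$. The latter has conditional probability $2r_i/(r_i+r_{i+1})$. The records are exactly the nodes $0,\dots,k$, so $S>0$ and $|M|=R$.

Let the mesh tend to zero with $r_k\to\bar r<1$. Since
$$\log\frac{2r_i}{r_i+r_{i+1}}=-\frac12\log\frac{r_{i+1}}{r_i}+O_r\big((r_{i+1}-r_i)^2\big),$$
we obtain $\Pr[R\ge t]\to\sqrt{r/t}$ for $r\le t<\bar r$.

The root alone has risk $L(r)$. Splitting node $i$ changes the MDT's prediction only on node $i+1$. By concavity, this lowers its risk by an amount between 0 and $(r_{i+1}-r_i)(L'(r_i)-L'(r_{i+1}))$. These amounts sum to $o(1)$, so $\mathcal R(H')\to L(r)$. Letting $\bar r\to1$ afterwards gives $\mathcal R(H)=\mathbb EL(R)\to J(r)$.

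**Greedy induction.** In this paragraph, $L$ denotes the splitting criterion. Choose the chain so that the leaf of value $-r_i$ has mass $\eta e^{-Cr_i}$, and stop once $r_k\ge\bar r$. The features are the indicators of these $k$ leaves.

The mass $w_i$ of node $i$ is at least $r$, because $w_ir_i$ increases with $i$. Hence the mesh vanishes as $\eta\to0$.

At node $i$, separating a mass $\mu$ of value $-x$ has gain
$$G(\mu,x)=w_iL(r_i)-\mu L(x)-(w_i-\mu)L(r'),\qquad r'=\frac{w_ir_i+\mu x}{w_i-\mu}.$$
Put $\tilde r=(1+\bar r)/2$. For $x\in[r,\bar r]$ and small $\mu$, we have $r'\in[r,\tilde r]$, and
$$\partial_\mu G=L(r')-L(x)-L'(r')(x+r')\ge2r|L'(r)|,$$
$$\partial_xG=-\mu(L'(x)+L'(r'))\le2\mu|L'(\tilde r)|.$$
Take $C>|L'(\tilde r)|/(r|L'(r)|)$. Then $G(\eta e^{-Cx},x)$ is strictly decreasing in $x$. The unique best split at node $i$ therefore separates leaf $i$, and greedy induction builds the chain. ∎

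### I.3 Proof of Theorem 4

Let $\delta$ be small and let $Y$ be uniform. We successively define signs $\xi_1,\dots,\xi_5$, independent of $Y$. Write $G_j=\{\xi_1=\dots=\xi_j=1\}$. The weights in round $j$ will depend only on $\xi_1,\dots,\xi_{j-1}$, so every root has value 0.

**Rounds 1 and 2.** Let $\xi_1,\xi_2$ be independent, each negative with probability $\delta$. Tree $j$ is the stump on $x_j=Y\xi_j$. It equals its MDT, has $\alpha_j=1$, and casts votes of magnitude $\log((1-\delta)/\delta)$.

After these rounds, $G_2$ has unnormalized weight at most $\delta^2$. Its complement has weight at least $\delta(1-\delta)$.

**Rounds 3, 4 and 5.** Let $\beta=\beta_j$ be the normalized weight of $G_{j-1}$, so that $\beta_3\le\delta$. Given the earlier signs, define the new feature as follows:

- Outside $G_{j-1}$, $\xi_j=-1$ with probability $\beta$, and $x_j=Y\xi_j$.
- On $G_{j-1}$, $\xi_j=-1$ with probability $2\beta$, and $x_j=-Y\xi_j$.

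The tree tests $x_j$, and then a feature equal to the indicator of $G_{j-1}$. The node $x_j=1$ has value $1-4\beta+6\beta^2$. Its leaves have values $1-2\beta$ outside $G_{j-1}$ and $-(1-4\beta)$ on it. The other half of the tree is the mirror.

The second leaf is not a record. Thus on $G_j$ the DT votes correctly and the MDT votes incorrectly. Both have weighted error $O(\beta)$.

The ratio $\mathbb E_j[Y\psi(M_j)]/\psi_j^*$ lies between $1-3\beta$ and $1-2\beta$. Consequently all leveraged votes of both trees have magnitude $\log(1/\beta)+O(1)$.

On $G_j$, where margins are positive, weights are multiplied by $O(\beta)$. Every weight is multiplied by at least $\Omega(\beta)$. Hence $\beta_{j+1}=O(\beta_j)$, and $\beta_3,\beta_4,\beta_5=O(\delta)$.

It follows that $\Pr[G_5]=1-O(\delta)$. On $G_5$ we have $YF>0$, whereas
$$YF'\le2\log(1/\delta)-3\log(1/\delta)+O(1)<0$$
for small $\delta$. ∎

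### I.4 Proof of Theorem 5

**Part 1.** For a vote $\theta\,\mathrm{sign}(S)$, where $\theta\ge0$ is a function of $R$,
$$1-\mathbb E\,e^{-Y\theta\,\mathrm{sign}(S)}=\mathbb E\int_0^\theta(U\cosh x-\sinh x)\,\mathrm dx. \tag{7}$$
Take $\theta=(R-\gamma_j)_+$ and apply (1) with $g(t)=\sinh((t-\gamma_j)_+)$. The right side of (7) is at least
$$\mathbb E\int_0^\theta\big((\gamma_j+x)\cosh x-\sinh x\big)\,\mathrm dx\ \ge\ \gamma_j\,\mathbb E\theta\ \ge\ \gamma_j^2.$$
Here we used $x\cosh x\ge\sinh x$ and $\mathbb ER\ge\mathbb E|M|=2\gamma_j$.

Round $j$ thus multiplies the exponential loss by at most $1-\gamma_j^2$. This loss starts at 1 and bounds the error.

**Realizing the weak learner.** We use the following form of Lyapunov's convexity theorem. Given finitely many finite atomless measures, any measurable set can be divided in prescribed proportions simultaneously for all of them.

Suppose the query has mean label $m\in(-1,1)$. Take any weighted tree with root value $m$, leaf masses $\pi_\ell$ and leaf values $m_\ell$. Consider each set on which the label $y$ and the leaves of all earlier trees are constant. Divide it in the proportions
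$$\pi_\ell\,\frac{1+ym_\ell}{1+ym},$$
for both $\mathcal D$ and the query. This realizes the chosen tree under the query. Under $\mathcal D$, the leaves reached in different rounds are independent given $Y$.

If $|m|\ge2\gamma$, the weak learner returns the root alone, which reveals nothing. Assume from now on that $|m|<2\gamma$.

**Part 2, a reference tree.** Put
$$\eta=\gamma^2,\qquad \lambda=\gamma+\gamma^2,\qquad \rho=\frac{\lambda}{\lambda+\eta},\qquad k=\lceil\gamma^{-3/2}\rceil.$$
The reference tree has root value 0 and two mirror halves. In the positive half, node $i\in\{0,\dots,k\}$ has value $r_i=\lambda+i\eta$. For $i<k$, it leads to node $i+1$ with probability $\rho$, and otherwise to a leaf of value $r_i-\lambda$. Node $k$ is a leaf.

For a random leaf in this half, let $c$ be its value and $r$ the last $r_i$ on its path. Then $0\le r-c\le\lambda$ and $0\le c=O(\sqrt\gamma)$. Each step has variance $\lambda\eta$, so
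$$\mathbb Er=\lambda(2-\rho^k),\qquad \mathbb Ec^2=\lambda^2+\lambda\eta\sum_{i<k}\rho^i\le2\gamma^2(1+O(\gamma)). \tag{8}$$
Also $\rho^k\le\gamma^2$ for small $\gamma$.

**Part 2, answering a query.** Keep the reference law of the leaf given $Y$, and change the mean label to $m$. By Bayes' rule, a node of reference value $v$ has its mass multiplied by $1+mv$, and its value becomes $(v+m)/(1+mv)$.

Pairing mirror leaves, the new tree satisfies
$$\begin{aligned}
\mathbb ER&\ge\frac12\,\mathbb E\left[(1+mc)\frac{r+m}{1+mr}+(1-mc)\frac{r-m}{1-mr}\right]\\
&=\mathbb E\left[r-(r-c)\frac{m^2(1-r^2)}{1-m^2r^2}\right]\\
&\ge\lambda(2-\rho^k-m^2)\ \ge\ 2\gamma,
\end{aligned}$$
where the expectations on the right use the reference law.

Now split each leaf whose value has magnitude below its record's magnitude $R$ into two leaves of values $\pm R$. This creates no record. The refined tree has $\mathbb E|M|=\mathbb ER\ge2\gamma$, so it is a valid answer. The node at which an observation stops in its MDT is a function of the reference leaf alone.

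**Part 2, the error.** The booster is therefore no better than the Bayes classifier that sees $T$ reference leaves, independent given $Y$. By (8),
$$B:=\mathbb E\sqrt{1-c^2}\ge1-(1+O(\gamma))\gamma^2.$$

Let $P$ and $Q$ be the laws of the $T$ leaves given $Y=1$ and $Y=-1$, and let $\Lambda=\log(P/Q)$. Under the probability law $\sqrt{PQ}/B^T$, the variable $\Lambda$ is a sum of $T$ independent symmetric terms $\pm\psi(c)$. Each has variance $O(\gamma^2)$, again by (8).

Writing $\tilde{\mathbb E}$ for expectation under this law, Jensen's inequality bounds the Bayes error from below:
$$\frac12\sum\min(P,Q)=\frac12B^T\,\tilde{\mathbb E}\,e^{-|\Lambda|/2}\ \ge\ \frac12B^Te^{-O(\gamma\sqrt T)}.$$

**Part 3.** By (2), $\mathrm{sign}(S)$ has advantage at least $\frac12(1-\sqrt{1-2\gamma})^2\ge\gamma^2/2$. AdaBoost's bound $e^{-2\delta^2T}$ for hypotheses of advantage $\delta$ [11, 12] gives the upper bound.

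For the lower bound, put $r=4\gamma^2$ and use sufficiently fine chains from I.2, ending close to 1.

- If $|m|\ge r$, return a chain starting at $|m|$, mirrored if $m<0$. Its MDT has constant sign.
- If $|m|<r$, split the root into nodes of values $\pm r$, and attach a chain and its mirror. The MDT's sign is the outcome of the first split.

Both answers are valid, since $\frac12(1-\sqrt r)^2<\frac12-\gamma$.

The log-likelihood ratio of the sign has magnitude at most $2\psi(r)=O(\gamma^2)$. Its two conditional laws therefore have affinity $B_j=\sum\sqrt{P_jQ_j}\ge1-O(\gamma^4)$. Finally, Cauchy–Schwarz gives
$$\frac12\sum\min(P,Q)\ge\frac14\Big(\sum\sqrt{PQ}\Big)^2=\frac14\prod_jB_j^2$$
for the product laws. ∎

### I.5 Proof of Theorem 6

Take $\theta=\psi(R)/4$ in (7), so that $R=\tanh2\theta$. Apply (1) with $g=\sinh(\psi/4)$. The left side of (3) is at least
$$\mathbb E\int_0^\theta(\tanh2x\,\cosh x-\sinh x)\,\mathrm dx=\mathbb E\int_0^\theta\frac{\sinh x}{\cosh2x}\,\mathrm dx.$$
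On the other hand, $\mathbb Ee^{-Y\psi(M)/2}=\mathbb E\sqrt{1-M^2}$, and
$$1-\sqrt{1-M^2}\le1-\frac1{\cosh2\theta}=\int_0^\theta\frac{4\sinh x\cosh x}{\cosh^22x}\,\mathrm dx\le4\int_0^\theta\frac{\sinh x}{\cosh2x}\,\mathrm dx.$$
This proves (3).

The vector form of (1), with $g(t)=t$, gives $\mathbb E\langle Y,S\rangle\ge\frac12\mathbb E\|S\|^2$. The left side of (4) is thus at least $\frac14\mathbb E\|S\|^2\ge\frac14\mathbb E\|M\|^2$, which equals the right side.

**Sharpness.** Use the chains of I.2 with $L(m)=1-m^2$. In the limit,
$$\mathbb EM^2=\mathbb ES^2=\tfrac43\sqrt r-\tfrac13r^2,\qquad 2\,\mathbb E[MS]-\mathbb ES^2=r^2.$$
The best multiple of $S$ achieves the fraction $\mathbb E[MS]^2/(\mathbb ES^2\,\mathbb EM^2)$ of the DT's gain. This tends to $1/4$ as $r\to0$.

For (3), multiply all values in such a chain by $\tau\to0$. The DT's progress is $\frac12\tau^2\mathbb EM^2+o(\tau^2)$. With coefficient $\alpha$, the MDT's progress is
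$$\tau^2\big(2\alpha\,\mathbb E[MS]-2\alpha^2\,\mathbb ES^2\big)+o(\tau^2).$$
Progress is concave in $\alpha$, so after division by $\tau^2$ the maxima converge too. This gives the same fraction. ∎

### I.6 Proof of Theorem 7

Consider two nodes with heights $h,h'$, angular separation $\theta\in[0,\pi]$ and last common ancestor $\mu$. A root at the origin may be assigned any angle. The hyperbolic law of cosines reads
$$\cosh d=\cos^2(\theta/2)\cosh(h-h')+\sin^2(\theta/2)\cosh(h+h').$$

Put $q=\max\{\theta,e^{-\min(h,h')}\}$. Using $d\ge|h-h'|$ and $\theta/\pi\le\sin(\theta/2)\le\theta/2$, we obtain $q^2/(2\pi^2)\le e^{d-h-h'}\le5q^2/2$. Therefore
$$-3\ \le\ d-d_{H'}-2\log(qe^{h_\mu})\ \le\ 1. \tag{9}$$

**Distortion of Draw.** The subtree of $\mu$ spans an angle of at most
$$K_a(\mu)+\tfrac12e^{-\max h}\le\tfrac32\min\{1,e^{a-h_\mu}\}.$$
Hence $qe^{h_\mu}\le\frac32e^a$.

If one of the two heights is at most $h_\mu+a$, then $qe^{h_\mu}\ge e^{-a}$. Otherwise the nodes lie under distinct $a$-long children of $\mu$. Then $\theta\ge e^{-h_\mu-a}$, which gives the same bound. By (9), the distortion is at most $2a+3$.

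**No crossings.** Work in the Klein model, where arcs are straight segments. The whole drawing lies in a sector of angle less than $\pi$. Take two arcs $\mu\to\nu$ and $\mu'\to\nu'$, neither starting at the origin, with $\nu'$ before $\nu$ in preorder.

If $\nu'$ equals or precedes $\mu$, their angular ranges are disjoint, except at a common endpoint $\nu'=\mu$.

Otherwise $\nu'$ lies in the subtree of an earlier sibling of $\nu$. Every node of that subtree has height at least $h_\nu$ and angle strictly between those of $\mu$ and $\nu$. The interior of the arc $\mu\to\nu$ has heights below $h_\nu$. The subtree therefore lies strictly on the far side of the line through this arc. Hence the two arcs can meet only at $\mu'=\mu$.

An arc from the origin to a child $\nu$ is radial. Away from the origin, no other arc attains its angle except at $\nu$.

**Lower bound.** Consider an exact drawing of distortion $\Delta$, and put $b=(\Delta+1)/2$. By (9), every pair satisfies $e^{-b}\le qe^{h_\mu}\le e^{b+1}$. This has two consequences:

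1. Two nodes with heights above $h_\mu+b$ have angular separation at least $e^{-h_\mu-b}$.
2. The angles in the subtree of $\nu$ lie in a circular interval of length at most $\min\{2\pi,2e^{b+1-h_\nu}\}\le e^2\min\{1,e^{b-h_\nu}\}$.

At each internal node, *prefer* one child whose subtree reaches the greatest height. Let $\ell(\mu)$ be the leaf reached from $\mu$ by following preferred children.

Fix $\nu$. Let $Z$ consist of $\ell(\nu)$ and the leaves $\ell(c)$, where $c$ ranges over the $b$-long, nonpreferred children of nodes in the subtree of $\nu$. Call the parent of $c$ the *source* of $\ell(c)$. Each $\mu$ in the subtree is the source of exactly $(k_\mu(b)-1)_+$ elements of $Z$.

Take two elements of $Z$, with last common ancestor $\mu$. Any of them other than $\ell(\mu)$ has its source in the subtree of $\mu$, and so has height above $h_\mu+b$. At least one is of this kind, and $\ell(\mu)$ is at least as high. Thus consequence 1 applies to every pair in $Z$.

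For a real $u$, declare two distinct elements equivalent if their last common ancestor has height at least $u$. By the preceding paragraph, $\ell(\nu)$ and the elements whose sources have height below $u$ are pairwise inequivalent.

Order $Z$ along the interval of consequence 2. At least $\sum_{\mu:\,h_\mu<u}(k_\mu(b)-1)_+$ consecutive pairs are inequivalent, the sum being over the subtree of $\nu$. Integrating this count against $e^{-u-b}\,\mathrm du$ gives
$$K_b(\nu)\ \le\sum_{\text{consecutive }z,z'}e^{-h_{z\wedge z'}-b}\ \le\ e^2\min\{1,e^{b-h_\nu}\}.$$
Since $K_{b+2}\le e^{-2}K_b$, it follows that $a^*\le b+2$. Equivalently, $\Delta\ge2a^*-5$. ∎
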